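# An Elementary Proof of the Binomial Modification Theorem for Reversible Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosenthal (2003) showed that when a reversible Markov chain is run for a Binomial$(2n,1/2)$ number of steps, the resulting spectral radius on mean-zero functions depends only on the top of the original spectrum. We prove this theorem, for all reversible chains on general state spaces, from one norm inequality, the geometric series, and the definition of the spectrum. For reversible chains we also give elementary proofs of the two facts which connect the theorem to asymptotic variance, and to total variation convergence from square-integrable initial densities. The conclusions are known; our contribution is a simpler complete argument.

## 1. Introduction.

Let $X_0,X_1,\ldots$ be a Markov chain on a state space $\mathcal X$, whose kernel $P$ is reversible with respect to a probability distribution $\pi(\cdot)$. In Markov chain Monte Carlo one may ask two things of such a chain:

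1. *Accurate averages.* In stationarity, $\frac1n\sum_{i=1}^n g(X_i)$ should have small variance.
2. *Accurate samples.* The law of $X_n$ should approach $\pi(\cdot)$ quickly.

A nearly-periodic chain can meet the first demand and fail the second. Rosenthal (2003) proposed stopping the chain at an independent time $B_n\sim\mathrm{Binomial}(2n,1/2)$. This *binomial modification* has kernel $\overline P^{2n}$, where $\overline P=\frac12(I+P)$. His main result (Theorem 3; we follow the numbering of the September 2002 version) computes its spectral radius exactly. The formula shows that the modification meets the second demand whenever $P$ meets the first uniformly over $g$ of unit variance.

The existing proofs are deductions from spectral theory. Rosenthal uses the fact that a self-adjoint contraction has spectrum in $[-1,1]$, together with the spectral mapping theorem. Roberts and Rosenthal (2008, proofs of Theorems 2 and 6) give the shortest treatment we know. They check the affine case of spectral mapping by hand, but quote both the location of the spectrum and its connection with convergence. Łatuszyński and Roberts (2013) handle the variance of more general time-sampled chains by spectral measures.

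In this paper we give a proof which needs none of these tools. We show that a function which $\overline P$ shrinks almost as little as possible is almost an eigenfunction. This takes two lines, and it settles the top of the spectrum, the spectral radius, and the norm, for all powers of $\overline P$ at once. We then treat asymptotic variance and total variation distance by equally elementary means.

## 2. A two-state example.

Let $\mathcal X=\{1,2\}$ with $\pi(\cdot)$ uniform, and for $0<p\le1$ let

$$P=\begin{pmatrix}1-p&p\\ p&1-p\end{pmatrix}.$$

Every mean-zero function is a multiple of $f=(1,-1)$, and $Pf=\Lambda f$ with $\Lambda=1-2p$. The factor by which $P$ shrinks $f$ is $|\Lambda|$. This cannot tell a nearly-periodic chain ($p\approx1$) from one which hardly moves ($p\approx0$).

By contrast, $\overline Pf=sf$ with $s=1-p\ge0$. Here the shrinkage factor is itself the eigenvalue, so $\overline P^m$ shrinks $f$ by $s^m$, and $\Lambda=2s-1$. The general proof follows this pattern. We *define* $s$ as the largest shrinkage factor of $\overline P$, and recover $\Lambda$ from it only at the end.

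## 3. The spectrum of the modified chain.

Write $\langle f,g\rangle=\pi(fg)$ and $\|f\|=\langle f,f\rangle^{1/2}$. Let $L_0^2(\pi)$ be the space of real square-integrable functions with $\pi(f)=0$. We assume throughout that $L_0^2(\pi)\neq\{0\}$, since otherwise there is no spectrum to discuss. A subscript $0$ denotes the restriction of a kernel to this space. Jensen's inequality and reversibility give, respectively,

$$\|Pf\|\le\|f\|\qquad\text{and}\qquad\langle Pf,g\rangle=\langle f,Pg\rangle. \tag{1}$$

For a bounded operator $T$, the spectrum $\sigma(T)$ is the set of scalars $z$ for which $T-zI$ has no bounded inverse, and $r(T)=\sup_{z\in\sigma(T)}|z|$. If $|z|>\|T\|$, then the geometric series $\sum_{j\ge0}z^{-j-1}T^j$ inverts $zI-T$. Hence

$$r(T)\le\|T\|. \tag{2}$$

Following Rosenthal, set $\Lambda=\sup\sigma(P_0)$, and

$$\mathit{interval}(P)=1-\Lambda,\qquad \mathit{gap}(P)=1-r(P_0),\qquad \zeta(\epsilon)=\epsilon-\tfrac14\epsilon^2 .$$

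(Complex scalars may be allowed in defining the spectrum. This changes no operator norm, since $\|f+ig\|^2=\|f\|^2+\|g\|^2$ for real $f,g$. We never use the fact that $\sigma(P_0)$ is real, so $\Lambda$ may be read as the supremum of its real parts.)

The key inequality is the following. (Proofs are collected in the Appendix.)

**Lemma 1.** *Let $P$ be reversible, and let $s=\|\overline P_0\|$. Then every $f\in L_0^2(\pi)$ with $\|f\|=1$ satisfies*

$$\|\overline Pf-sf\|^2\ \le\ s^2-\|\overline Pf\|^2 .$$

By the definition of $s$, the right side can be made arbitrarily small. This leads directly to Rosenthal's theorem.

**Theorem 2.** *Let $P$ be reversible. Then for every $m\ge1$,*

$$r(\overline P_0^{\,m})\ =\ \|\overline P_0^{\,m}\|\ =\ \Big(\frac{1+\Lambda}{2}\Big)^m .$$

*In particular, $\mathit{gap}(\overline P^2)=\zeta(\mathit{interval}(P))$, and $r(\overline P_0^{\,2n})=\big(1-\zeta(\mathit{interval}(P))\big)^n$ for every $n\geq1$.*

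The last sentence is Theorem 3 of Rosenthal (2003). No irreducibility or aperiodicity is assumed, and the values $\Lambda=\pm1$ are allowed.

**Remark 3.** Expanding the square shows that Lemma 1 is equivalent to $\|\overline Pf\|^2\le s\langle f,\overline Pf\rangle$. That is a classical inequality for positive operators, usually obtained from a square root or from the Cauchy–Schwarz inequality for a semidefinite form. Approximate eigenvectors are also classical; compare Brezis (2011, Proposition 6.9). Our proof is a streamlining of this textbook method. The form $\frac12(I+P)$ lets the triangle inequality replace positivity, and starting from the norm removes any need to compare it with the supremum of $\langle f,\overline Pf\rangle$.

## 4. Variance and convergence rates.

Rosenthal interprets his theorem through his Propositions 1 and 2. The first rests on the spectral theorem and the variance formula of Kipnis and Varadhan (1986). The second rests on the equivalence of total variation and $L^2$ convergence rates (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001). Neither is needed for Theorem 2, but we now show that the interpretation can also be obtained directly.

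For $g\in L^2_0(\pi)$ and $X_0\sim\pi(\cdot)$, define

$$v(g)=\lim_{n\to\infty}\frac1n\mathbf{Var}\Big(\sum_{i=1}^n g(X_i)\Big),\qquad K=\sup\{v(g)\,;\ g\in L_0^2(\pi),\ \|g\|=1\}.$$

**Proposition 4.** *Let $P$ be reversible. For every $g\in L_0^2(\pi)$, the limit $v(g)$ exists in $[0,\infty]$, and*

$$v(g)=\sum_{i=0}^\infty\|P^ig+P^{i+1}g\|^2 . \tag{3}$$

*Moreover $K=\frac{1+\Lambda}{1-\Lambda}$, which is read as $\infty$ when $\Lambda=1$.*

This contains the bound in Rosenthal's Proposition 1, and its converse (Roberts and Rosenthal, 2008, Theorem 14). Because (3) is a sum of squares, periodic chains need no separate treatment. For spectral proofs that the limit exists, see Häggström and Rosenthal (2007), Salmon and Rosenthal (2024), and, on finite spaces, Neal and Rosenthal (2025).

The grouping of autocovariances behind (3) is a variant of Geyer's (1992) grouping into adjacent pairs. Brown, Rosenthal, and Zhou (2026, Theorem 2.6) also exploit cancellation between adjacent terms. For the upper bound on $K$ we use the Poisson equation, in the manner of Gordin and Lifšic (1978).

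Next, for a kernel $Q$ which is reversible with respect to $\pi(\cdot)$, let

$$R(Q)=\sup_\rho\ \limsup_{m\to\infty}\ \|\rho Q^m-\pi\|_{TV}^{1/m}.$$

Here $\|\nu\|_{TV}=\sup_B|\nu(B)|$, and $\rho$ ranges over the probability distributions having a density $d\rho/d\pi\in L^2(\pi)$.

**Proposition 5.** *Let $Q$ be reversible. For every such $\rho$ and every $m\geq1$,*

$$\|\rho Q^m-\pi\|_{TV}\le\tfrac12\,\Big\|\frac{d\rho}{d\pi}-1\Big\|\,\|Q_0\|^m .$$

*Furthermore $R(Q)=\|Q_0\|$. The supremum defining $R(Q)$ is unchanged if it is restricted to those $\rho$ for which the limit exists.*

This is Rosenthal's Proposition 2 with the norm in place of the spectral radius; for $Q=\overline P$ the two agree by Theorem 2. The proof tests on bounded functions, and uses convexity to pass from large $m$ back to $m=1$. That device is known; see e.g. Röckner and Wang (2001), and Hairer, Stuart, and Vollmer (2014). Bradley (2019) gives a detailed exposition of the underlying equivalence.

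Together these results give the convergence rate of $\overline P$ in terms of the variance of $P$ alone.

**Corollary 6.** *Let $P$ be reversible. Then $R(\overline P)=\frac{K}{1+K}$, which is read as $1$ when $K=\infty$. If $X_0\sim\rho$ with $d\rho/d\pi\in L^2(\pi)$, then for $n\geq1$,*

$$\|\mathcal L(X_{B_n})-\pi\|_{TV}\ \le\ \tfrac12\,\Big\|\frac{d\rho}{d\pi}-1\Big\|\,\Big(\frac K{1+K}\Big)^{2n}.$$

**Remark 7.** Reversibility cannot be dropped from Corollary 6. For deterministic rotation on three points, the partial sums of any mean-zero $g$ are bounded, so $K=0$. However, $\|\overline Pg\|=\frac12\|g\|$ for all such $g$, so the rate is $\frac12$.

## 5. Discussion and Conclusion.

If spectral theory is taken for granted, then the earlier derivations of Theorem 2 are only a few lines long, and we do not claim to use fewer lines than they do. Our simplification is in the complete argument, counting the results which those lines invoke. The proofs of Lemma 1 and Theorem 2 take about half a page and rest only on (1) and (2). Table 1 lists what has been removed.

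| Step | Quoted in earlier proofs | Used here |
|---|---|---|
| Spectral radius of $\overline P_0$ | The spectrum of a self-adjoint operator is real and non-empty | Lemma 1 |
| Powers of $\overline P_0$ | Spectral mapping theorem | Lemma 1 |
| Norms of these powers | Norm equals spectral radius for self-adjoint operators | Lemma 1 |
| Asymptotic variance | Spectral theorem; Kipnis–Varadhan formula | The sum of squares (3) |
| Total variation rate | Equivalence of $L^1$ and $L^2$ rates | Cauchy–Schwarz inequality |

**Table 1.** Ingredients of the two approaches. The first three rows concern Theorem 2, and a single application of Lemma 1 covers all three.

Spectral methods give more information, since they describe the whole spectrum of the modified chain and apply to other random stopping times. But the fact that the binomial modification of a reversible chain turns small variance into fast convergence, with the exact rate, does not require them.

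## Appendix: Proofs.

Throughout, $A=\overline P_0$ and $s=\|A\|$, so that $0\le s\le1$ by (1).

**Proof of Lemma 1.** If $s=0$ then both sides vanish, so let $s>0$. Put $h=sf-Af$. Then

$$s^2f-A^2f\ =\ sh+Ah\ =\ (s+\tfrac12)h+\tfrac12Ph,$$

and this has norm at least $s\|h\|$, because $\|Ph\|\le\|h\|$. Using $\langle f,A^2f\rangle=\|Af\|^2$ and $\|A^2f\|\le s\|Af\|$, we obtain

$$s^2\|h\|^2\ \le\ \|s^2f-A^2f\|^2\ =\ s^4-2s^2\|Af\|^2+\|A^2f\|^2\ \le\ s^2\big(s^2-\|Af\|^2\big).$$

Now divide by $s^2$. ■

**Proof of Theorem 2.** Choose $f_k\in L_0^2(\pi)$ with $\|f_k\|=1$ and $\|Af_k\|\to s$. By Lemma 1, $(A-sI)f_k\to0$. Applying $\sum_{j=0}^{m-1}s^jA^{m-1-j}$ gives $(A^m-s^mI)f_k\to0$, so $A^m-s^mI$ has no bounded inverse. Thus $s^m\in\sigma(A^m)$, and by (2),

$$s^m\ \le\ r(A^m)\ \le\ \|A^m\|\ \le\ s^m .$$

Taking $m=1$, we see that $\sigma(A)$ contains $s$ and lies in $\{|z|\le s\}$. Since $P_0-(2z-1)I=2(A-zI)$, it follows that $\Lambda=2s-1$. This proves the displayed formula of the theorem. The final statements follow because

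$$s^2=\big(1-\tfrac12\,\mathit{interval}(P)\big)^2=1-\zeta(\mathit{interval}(P)).\qquad ■$$

**Proof of Proposition 4.** Let $\gamma_j=\langle g,P^jg\rangle$. By stationarity and by (1), respectively,

$$V_n\equiv\mathbf{Var}\Big(\sum_{i=1}^ng(X_i)\Big)=n\gamma_0+2\sum_{j=1}^{n-1}(n-j)\gamma_j,$$

$$a_i\equiv\|P^ig+P^{i+1}g\|^2=\gamma_{2i}+2\gamma_{2i+1}+\gamma_{2i+2}.$$

Hence for $n\ge1$,

$$V_{2n+1}-V_{2n-1}\ =\ 2\gamma_0+4\sum_{j=1}^{2n-1}\gamma_j+2\gamma_{2n}\ =\ 2\sum_{i=0}^{n-1}a_i .$$

These increments increase to $2\sum_{i\ge0}a_i\in[0,\infty]$, so $V_{2n+1}/(2n+1)\to\sum_{i\geq0}a_i$. The even indices give the same limit, since $|V_{n+1}^{1/2}-V_n^{1/2}|\le\|g\|$. This proves (3).

For the lower bound on $K$, take the functions $f_k$ from the proof of Theorem 2. They satisfy $(P-\Lambda I)f_k=2(A-sI)f_k\to0$, so $P^if_k-\Lambda^if_k\to0$ for each $i$. By (3) and Fatou's lemma,

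$$K\ \ge\ \liminf_{k\to\infty}v(f_k)\ \ge\ \sum_{i=0}^\infty(1+\Lambda)^2\Lambda^{2i}\ =\ \frac{1+\Lambda}{1-\Lambda}.$$

The last equality includes $\Lambda=-1$, where both sides are $0$, and $\Lambda=1$, where both are $\infty$.

For the upper bound we may assume $\Lambda<1$, that is, $s<1$. Let $\|g\|=1$, and put $u=\frac12\sum_{j\ge0}A^jg$. Then $\|u\|\le\frac1{2(1-s)}$, and $u-Pu=2(I-A)u=g$. Set $b_i=\|P^iu\|^2-\|P^{i+1}u\|^2$. By (1) we have $b_i\ge0$ and

$$a_i=\|P^iu-P^{i+2}u\|^2=\|P^iu\|^2-2\|P^{i+1}u\|^2+\|P^{i+2}u\|^2=b_i-b_{i+1}.$$

So the series (3) telescopes, and

$$v(g)\ \le\ b_0\ =\ \langle u-Pu,\,u+Pu\rangle\ =\ 2\langle g,Au\rangle\ \le\ \frac{s}{1-s}\ =\ \frac{1+\Lambda}{1-\Lambda}.\qquad ■$$

**Proof of Proposition 5.** Write $d\rho/d\pi=1+g$, with $g\in L_0^2(\pi)$. For measurable $B$, reversibility gives

$$\rho Q^m(B)=\langle 1+g,\,Q^m\mathbf 1_B\rangle=\langle1+Q^mg,\,\mathbf 1_B\rangle .$$

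Setting $d_m=\|\rho Q^m-\pi\|_{TV}$ and $c_m=\|Q^mg\|$, we therefore have

$$2d_m=\pi(|Q^mg|)\le c_m\le\|Q_0\|^m\|g\|. \tag{4}$$

This proves the stated bound, and shows that $R(Q)\le\|Q_0\|$.

For the reverse inequality we may assume $Q_0\neq0$. Take any $g\in L_0^2(\pi)$ with $|g|\le1$ and $Qg\ne0$, and let $\rho$ have density $1+g$. For $m\ge1$,

$$c_m^2=\langle Q^{m-1}g,\,Q^{m+1}g\rangle\le c_{m-1}c_{m+1}.$$

Hence every $c_m$ is positive, and the ratios $c_{m+1}/c_m\le 1$ are non-decreasing. Their limit $\ell$ satisfies $\ell\ge\|Qg\|/\|g\|$ and $c_m^{1/m}\to\ell$. With $j=\lceil m/2\rceil$, the pointwise bound $|Q^{2j-m}g|\le1$ and (4) give

$$c_j^2=\langle Q^{2j-m}g,\,Q^mg\rangle\ \le\ 2d_m\ \le\ c_m .$$

Thus $d_m^{1/m}\to\ell\ge\|Qg\|/\|g\|$.

Finally, bounded functions are dense in $L_0^2(\pi)$, by truncating and re-centring, and the ratio $\|Qg\|/\|g\|$ is unchanged by scaling. Its supremum over the functions $g$ just considered is therefore $\|Q_0\|$. This proves both remaining claims. ■

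**Proof of Corollary 6.** Theorem 2 and Proposition 4 give $\|\overline P_0\|=\frac{1+\Lambda}2=\frac K{1+K}$. The binomial theorem gives $\mathcal L(X_{B_n})=\rho\overline P^{2n}$. Now apply Proposition 5 with $Q=\overline P$. ■
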